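# One Test and One Sum: Elementary Proofs of the Do-PFN Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) can be trained on simulated causal models to predict the outcome of an intervention from observational data. For Do-PFN, Robertson et al. (2025) give two guarantees. The training loss is an expected Kullback–Leibler divergence up to a constant, and the posterior predictive is consistent up to observational equivalence. The existing consistency proofs known to us rest on martingale convergence and the strong law of large numbers, and the original one also on the Lusin–Souslin theorem. We give a proof that uses none of the three. It consists of one finite-sample test and one sum over first-passage times, and it adds no assumptions. The identity behind that sum also yields both forms of the Kullback–Leibler guarantee in one line.

## 1 Introduction

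Observational data rarely determine the effect of an intervention. Two causal models can agree on everything that is passively observed and still disagree about what a treatment would do. A Bayesian predictor handles this by averaging over models, and Do-PFN (Robertson et al., 2025) learns such an average from simulations.

Two results justify the method. Propositions 1 and 2 of that paper identify the target of training. Its Proposition 3, the deepest of the three, identifies the limit of this target as the dataset grows: the average over those causal models that share the true observational distribution.

The usual way to find this limit is to pass to an infinite dataset. One shows that the predictions converge to a conditional law given all the data, and that all the data measurably recover the equivalence class of the true model. We work with finite datasets instead. Finitely many observations decide any yes-or-no question about the class with small error. A Bayesian predictor is calibrated on every event it can observe, so it cannot keep contradicting such a test.

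**Our contributions**

1. **Consistency:** We prove almost sure weak convergence for arbitrary priors on Polish spaces. We assume no identifiability, continuity or densities, and we cite no almost sure limit theorem.
2. **Optimal approximation:** We obtain both Kullback–Leibler (KL) statements from one cancellation, without joint densities or entropies.

## 2 Background and related work

**Structural causal models and interventions.** A structural causal model (SCM) $\psi$ induces an observational law $P_\psi$ of covariates, treatment and outcome. It also induces a conditional interventional distribution (CID), the law of the outcome under $do(t)$ given covariates $x$. Two SCMs are *observationally equivalent* if they have the same observational law.

**Prior-data fitted networks.** The link between the PFN loss and the KL divergence is due to Müller et al. (2022). Robertson et al. (2025) adapt it to interventions by factorizing the joint density of the simulator, and Zhu et al. (2026) extend that computation to graph inputs. Our Proposition 1 rests on the same cross-entropy idea.

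**Consistency of causal PFNs.** Balazadeh et al. (2025) and Robertson et al. (2025) apply the theorem of Doob (1949) to equivalence classes. The latter cite Miller (2018), whose proof combines martingale convergence, the strong law, and the Lusin–Souslin theorem on Borel inverses. Bellot and Dhir (2026) also use Doob's theorem, for discrete observables. The shortest argument we know is that of Han et al. (2026), given for counterfactual prediction. It recovers the observational law by the strong law and then applies Lévy's upward theorem.

| | Robertson et al., via Miller | Han et al. | This paper |
|---|---|---|---|
| Class represented by | measurable selector | observational law | either |
| Learning the class | strong law, Lusin–Souslin | strong law | variance bound, inner regularity |
| Passing to the limit | martingale convergence | Lévy's upward theorem | the sum (4) |
| Uses an infinite dataset | yes | yes | no |

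**Tests and first passages.** Our ingredients are classical.

- Tests appear in the study of Bayesian consistency in Breiman, Le Cam and Schwartz (1964) and Schwartz (1965).
- Taking compact subsets of a graph is a standard route to Lusin's continuity theorem, and a familiar substitute for Lusin–Souslin when null sets may be ignored.
- Splitting an event at a first passage goes back to Kolmogorov's maximal inequality. Lévy and Jessen used such arguments in their limit theorems (see Bru and Eid, 2009), and our one-sided form is modeled on Andersen and Jessen (1948).

Our contribution is to combine them so that the test feeds directly into the first-passage sum, with no recovery or convergence theorem in between.

## 3 Methodology: one identity for both guarantees

**Modeling assumptions.** As in the source, all random variables take values in Polish (complete separable metric) spaces. Maps and kernels are Borel, and conditional laws are regular.

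Draw an SCM $\Psi$ from a prior $\Pi$. Let $W=(T^{in},X^{in})$ be the interventional query and $Y=Y^{in}$ its outcome. Given $\Psi$, the observations $Z_1,Z_2,\dots$ are i.i.d. with law $P_\Psi$ and independent of $(W,Y)$. This is the only property of the Do-PFN simulator that we use. Write $D_n=(Z_1,\dots,Z_n)$.

We represent the equivalence class by a *label* $S=s(\Psi)$. We require that equivalent SCMs have the same label and that $P_\psi$ is a Borel function of $s(\psi)$. The measurable selector $r$ of Robertson et al., which picks one representative from each class, is a label because $P_\psi=P_{r(\psi)}$. The choice $s(\psi)=P_\psi$ is also a label, and it is always available.

The CID, its average over the class, and the posterior predictive are, respectively,

$$
\mu_*=\mathbb P(Y\in\cdot\mid W,\Psi),\qquad
\mu_\infty=\mathbb P(Y\in\cdot\mid W,S),\qquad
\mu_n=\mathbb P(Y\in\cdot\mid W,D_n).
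$$

Redrawing the outcome from any of these laws leaves its joint law with the network's input unchanged.

**Lemma 1.** *For $\nu\in\{\mu_*,\mu_\infty,\mu_n\}$ and every Borel function $h\ge0$,*

$$
\mathbb E\,h(Y,W,D_n)=\mathbb E\int h(y,W,D_n)\,\nu(dy). \tag{1}
$$

**Approximating the CID.** The network outputs a probability density $q_\theta(\cdot\mid W,D_n)$ with respect to a fixed $\sigma$-finite measure. Its loss on one query is $\ell_\theta=-\log q_\theta(Y\mid W,D_n)$.

**Proposition 1 (Optimal approximation).** *Fix $n$ and $\nu\in\{\mu_*,\mu_\infty,\mu_n\}$, and put*

$$
\mathcal K(\theta)=\mathbb E\,\mathrm{KL}\big(\nu\,\|\,q_\theta(\cdot\mid W,D_n)\big).
$$

*If $\mathcal K(\theta_0)<\infty$, then for every $\theta$, with the value $+\infty$ allowed,*

$$
\mathcal K(\theta)-\mathcal K(\theta_0)=\mathbb E[\ell_\theta-\ell_{\theta_0}]. \tag{2}
$$

Both statements are proved in Appendix A. If no such $\theta_0$ exists, then $\mathcal K\equiv\infty$ and there is nothing to minimize. When $\ell_{\theta_0}$ is integrable, (2) reads $\mathbb E\ell_\theta=\mathcal K(\theta)+\text{const}$. The choices $\nu=\mu_*$ and $\nu=\mu_n$ give Propositions 1 and 2 of the source.

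In training, the dataset size $M_{ob}$ is random and independent of everything else, so one sums (2) over $n$ with weights. The weights $\mathbb P(M_{ob}=n)$ give the single-query risk analyzed in the source. The weights $(M_{max}-n)\,\mathbb P(M_{ob}=n)$ give the loss of its Algorithm 1, which adds up $M_{max}-n$ queries. As in the source, the result identifies the objective of stochastic gradient descent and makes no claim about convergence of the iterates.

**Consistency.** As the dataset grows, only the noise within an SCM and the ambiguity within its class remain.

**Proposition 2 (Consistency).** *Almost surely, $\mu_n\to\mu_\infty$ weakly. Equivalently, for $\Pi$-almost every $\psi_0$, with probability one when the data and the query are generated by $\psi_0$,*

$$
\mathbb P\big(Y^{in}\in\cdot\mid do(T^{in}),X^{in},D_n\big)\ \xrightarrow{\,w\,}\ \mathbb P\big(Y^{in}\in\cdot\mid do(T^{in}),X^{in},S=s(\psi_0)\big).
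$$

With $s=r$, this is Proposition 3 of the source. The exceptional null set of SCMs is implicit there, through Doob's theorem, and it cannot be removed. Appendix B contains the proof and an example showing this.

## 4 Discussion

Both guarantees follow from (1). A log-likelihood ratio as $h$ gives the first, and the indicator of a first passage gives the second. Three points delimit what we claim.

First, the KL statement already had a short proof. Our gain there is modest: one computation replaces two, and no density factorization or finite entropy is needed.

Second, the main simplification concerns the complete proof of consistency. The argument of Han et al. takes fewer lines if the strong law and Lévy's theorem are quoted without proof. However, the convergence is then supplied entirely by Lévy's theorem, whose relevant form is itself a consequence of Proposition 2 (Appendix B.3). Our proof includes that work and also covers the selector formulation.

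Third, Proposition 2 concerns the exact posterior predictive, as does the original. It gives no rate and does not control the error of a trained network.

## References

Andersen, E. S. and Jessen, B. (1948). Some limit theorems on set-functions. *Danske Vid. Selsk. Mat.-Fys. Medd.*, 25(5).

Balazadeh, V., Kamkari, H., Thomas, V., Li, B., Ma, J., Cresswell, J. C., and Krishnan, R. G. (2025). CausalPFN: Amortized causal effect estimation via in-context learning. arXiv:2506.07918.

Bellot, A. and Dhir, A. (2026). Foundation models for partial causal identification. arXiv:2608.20841.

Breiman, L., Le Cam, L., and Schwartz, L. (1964). Consistent estimates and zero-one sets. *Ann. Math. Statist.*, 35:157–161.

Bru, B. and Eid, S. (2009). Jessen's theorem and Lévy's lemma: A correspondence. *Electronic Journal for History of Probability and Statistics*, 5(1).

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS.

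Han, X., Lin, X., Zou, H., Zhang, X., Li, B., and Cui, P. (2026). CAFE: Counterfactual prediction via fast posterior estimation. arXiv:2609.32167.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Miller, J. W. (2018). A detailed treatment of Doob's theorem. arXiv:1801.03122.

Müller, S., Hollmann, N., Pineda Arango, S., Grabocka, J., and Hutter, F. (2022). Transformers can do Bayesian inference. In *ICLR*.

Robertson, J., Reuter, A., Guo, S., Hollmann, N., Hutter, F., and Schölkopf, B. (2025). Do-PFN: In-context learning for causal effect estimation. arXiv:2506.06039.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 4:10–26.

Zhu, M., Mansoldo, M., Wang, C.-H., and Groha, S. (2026). A causal foundation model for structure and outcome prediction. arXiv:2606.26467.

## A Proof of Proposition 1

*Proof of Lemma 1.* For $\nu=\mu_n$, equation (1) is the defining property of a conditional law.

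Otherwise $\nu=\mathbb P(Y\in\cdot\mid W,V)$ with $V=\Psi$ or $V=S$. Given $(\Psi,W,Y)$, the dataset has law $P_\Psi^{\otimes n}$, which is a Borel function of $V$. We may therefore write $\int h(y,w,z)\,P_\Psi^{\otimes n}(dz)=\bar h(y,w,V)$. Integrating out $D_n$ turns the two sides of (1) into $\mathbb E\,\bar h(Y,W,V)$ and $\mathbb E\int\bar h(y,W,V)\,\nu(dy)$. These agree by the definition of $\nu$. ∎

*Proof of Proposition 1.* Since $\mathcal K(\theta_0)<\infty$, the law $\nu$ almost surely has a density $p$, and this density cancels:

$$
\mathcal K(\theta)-\mathcal K(\theta_0)
=\mathbb E\int\Big(\log\frac p{q_\theta}-\log\frac p{q_{\theta_0}}\Big)d\nu
=\mathbb E\int\log\frac{q_{\theta_0}}{q_\theta}\,d\nu
=\mathbb E[\ell_\theta-\ell_{\theta_0}].
$$

The last step applies (1) to positive and negative parts. To justify the subtraction, note that for every $\theta$ the negative part of $\log(p/q_\theta)$ is at most $q_\theta/p$, whose $\nu$-integral is at most $1$. In particular, $\log(p/q_{\theta_0})$ is absolutely integrable. ∎

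## B On the consistency of the posterior predictive

### B.1 Mathematical framework

We use two textbook facts about Borel probability measures on a Polish space (Kechris, 1995, Section 17).

- **Inner regularity.** The measure of a Borel set is the supremum of the measures of its compact subsets.
- **Portmanteau criterion.** $\nu_n\to\nu$ weakly if and only if $\liminf_n\nu_n(O)\ge\nu(O)$ for every open set $O$.

Let $A_1,A_2,\dots$ list the finite intersections of sets from a countable base of the observation space. A probability measure is determined by its values on these sets. Put

$$
f(w,\psi)=\big(w,\,P_\psi(A_1),\,P_\psi(A_2),\dots\big),\qquad U=(W,\Psi),\qquad F=f(U).
$$

The map $f$ takes values in the product of the query space and $[0,1]^{\mathbb N}$. On this product we use the metric

$$
d\big((w,v),(w',v')\big)=d_W(w,w')+\sum_{k\ge1}2^{-k}|v_k-v_k'|,
$$

where $d_W$ is the metric on queries.

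Define $\hat F_m$ like $F$, with each $P_\Psi(A_k)$ replaced by the frequency of $A_k$ in $D_m$. Given $\Psi$, each frequency is unbiased and has variance at most $1/(4m)$. Hence

$$
\mathbb E\,d(\hat F_m,F)\le\frac1{2\sqrt m}. \tag{3}
$$

### B.2 Proof of Proposition 2

**1. The test.** *For every event $G\in\sigma(W,S)$ and every $\delta>0$, there are $m$ and $C\in\sigma(W,D_m)$ with $\mathbb P(G\triangle C)<\delta$.*

Write $G=\{U\in\Gamma\}$, where $\Gamma$ is Borel and membership of $(w,\psi)$ in $\Gamma$ depends only on $(w,s(\psi))$. Points with the same image under $f$ have the same query and the same label. Thus $f(\Gamma)$ and $f(\Gamma^c)$ are disjoint.

The graphs of $f$ over $\Gamma$ and over $\Gamma^c$ are Borel, and together they carry the law of $(U,F)$. By inner regularity, they contain compact sets of total mass greater than $1-\delta/2$. Projecting these gives compact sets $K\subseteq f(\Gamma)$ and $K'\subseteq f(\Gamma^c)$ with $\mathbb P(F\in K\cup K')>1-\delta/2$. Being compact and disjoint, $K$ and $K'$ are at distance at least $2\eta$ for some $\eta>0$. (The distance to an empty set is $+\infty$.)

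Take $C=\{d(\hat F_m,K)<\eta\}$, and suppose that $d(\hat F_m,F)<\eta$. If $F\in K$, both $G$ and $C$ occur. If $F\in K'$, neither does. By (3) and Markov's inequality,

$$
\mathbb P(G\triangle C)\le\frac\delta2+\frac1{2\eta\sqrt m},
$$

which is less than $\delta$ for large $m$.

**2. The sum.** Fix a Borel set $B$ of outcomes, $a\in(0,1)$ and $\delta>0$. Take $m$ and $C$ from Step 1 for the event $G=\{\mu_\infty(B)>a\}$. Let $H$ be the event that $\mu_n(B)<a$ for some $n\ge m$, and let $H_n$ be the event that $n$ is the first such index.

The event $C\cap H_n$ is determined by $(W,D_n)$. We may therefore apply (1) to $h=\mathbf 1_B(y)\,\mathbf 1_{C\cap H_n}$, once with $\nu=\mu_\infty$ and once with $\nu=\mu_n$. Summing over $n$ gives

$$
\mathbb E\big[(\mu_\infty(B)-a)\,\mathbf 1_{C\cap H}\big]
=\sum_{n\ge m}\mathbb E\big[(\mu_n(B)-a)\,\mathbf 1_{C\cap H_n}\big]\le0. \tag{4}
$$

Replacing $C$ by $G$ changes the left side by at most $\delta$, so

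$$
\mathbb E\big[(\mu_\infty(B)-a)^+\,\mathbf 1_H\big]\le\delta .
$$

The event $H$ contains $\{\liminf_n\mu_n(B)<a\}$, which does not depend on $\delta$. Letting $\delta\to0$ yields

$$
\mathbb P\Big(\liminf_n\mu_n(B)<a<\mu_\infty(B)\Big)=0 .
$$

A union over rational $a$ shows that $\liminf_n\mu_n(B)\ge\mu_\infty(B)$ almost surely.

**3. Weak convergence.** Fix a countable base of the outcome space. Almost surely, the last inequality holds simultaneously for all finite unions $B$ of base sets. Every open set $O$ is the union of an increasing sequence $B_j$ of such sets, so

$$
\liminf_n\mu_n(O)\ge\sup_j\mu_\infty(B_j)=\mu_\infty(O).
$$

By the portmanteau criterion, $\mu_n\to\mu_\infty$ weakly almost surely. Conditioning on $\Psi$ gives the formulation for $\Pi$-almost every $\psi_0$. ∎

### B.3 Comments on Proposition 2

These comments relate the statement to earlier ones. None is needed for the proof.

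**Individual sets.** Step 2, applied to $B$ and to its complement, gives $\mu_n(B)\to\mu_\infty(B)$ almost surely for each Borel set $B$. This is the intermediate conclusion of the original proof.

**Weights that ignore the query.** Robertson et al. also write the posterior predictive as

$$
\int p(\cdot\mid do(t),x,\psi)\,\Pi(d\psi\mid D_n).
$$

This can differ from $\mu_n$, because the query covariates carry information about $\Psi$. The KL statement concerns $\mu_n$, as does their derivation of it. Consistency holds under both readings. To obtain the second, fix $(t,x)$, let $W$ be constant, and draw $Y$ from $p(\cdot\mid do(t),x,\Psi)$. Proposition 2 then says that the mixture above converges weakly, almost surely, to $\int p(\cdot\mid do(t),x,\psi)\,\Pi(d\psi\mid S)$.

**The null set is necessary.** Let $\Pi$ be uniform on $[0,1]$. Take no covariates, let the observational treatment always be $0$, and set

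$$
Y=\psi+T\,\mathbf 1\{\psi=\tfrac12\}+\epsilon,\qquad\epsilon\sim N(0,1).
$$

Every equivalence class is a singleton, and Bayes' formula gives a posterior with no atoms. Under $do(1)$, the posterior predictive is therefore a mixture of the laws $N(\psi,1)$ with $\psi\le1$, and it gives $(-\infty,1]$ mass at least $1/2$. It cannot converge to $N(3/2,1)$, which is the CID of $\psi_0=1/2$.

**Doob's theorem follows.** If $\psi\mapsto P_\psi$ is injective, take $s(\psi)=\psi$, $Y=\Psi$ and $W$ constant. Proposition 2 says that the posterior converges weakly to $\delta_\Psi$ almost surely.

**Lévy's theorem follows.** Let $\Psi=(\xi_1,\xi_2,\dots)$ be any random real sequence, let $Y\in[0,1]$ be any random variable, and put $M_k=\mathbb E[Y\mid\xi_1,\dots,\xi_k]$. Independently of these, draw i.i.d. positive integers $J_1,J_2,\dots$ with $\mathbb P(J_j\ge k)=(k!)^{-2}$. Let $W$ be constant and let $Z_j=(J_j,\xi_1,\dots,\xi_{J_j},0,0,\dots)$.

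This model is identifiable, so we may take $S=\Psi$. The mean of $\mu_n$ is $M_{N_n}$, where $N_n=\max_{j\le n}J_j$. The sequence $(N_n)$ skips $k$ exactly when the first $J_j\ge k$ exceeds $k$, which has probability $(k+1)^{-2}$. By the Borel–Cantelli lemma, it almost surely takes every sufficiently large value. Proposition 2 therefore gives $M_k\to\mathbb E[Y\mid\Psi]$ almost surely. This is Lévy's upward theorem for a bounded variable and a filtration generated by a real sequence.
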